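# Projection Bias and Asynchronous Update: ACProp Always Converges Exactly on Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

ACProp (Zhuang et al., 2021) divides the current gradient by a denominator built from earlier gradients, then projects in the norm defined by that denominator. It converges for all decay rates on unconstrained problems and on the one-dimensional counterexample of Reddi et al. We ask on which feasible sets this property survives, and show that among compact convex sets the answer is exactly the boxes. On a box, ACProp and AdaShift converge at rate $O(1/\sqrt T)$ for stochastic non-convex problems. On every other set, one quadratic problem with bounded, symmetric, i.i.d. noise defeats both methods for all $\beta_1,\beta_2$ at once. Such a problem exists for every delay. The average regret is at least $c\beta_1^2(1-\beta_2)^2$, and for ACProp the order in $1-\beta_2$ is sharp. On a fixed triangle, ACProp can converge almost surely to the maximizer of a linear loss. Finally, we show that handling the constraint through the normal map restores the $O(1/\sqrt T)$ rate on every compact convex set.

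## 1 Introduction

Adaptive optimizers can be divided by the timing of their denominator. *Synchronous* methods, such as Adam and AdaBelief [4], put the current gradient in both numerator and denominator. The resulting bias can prevent convergence [2]. *Asynchronous* methods, such as AdaShift [3] and ACProp [1], use disjoint sets of gradients for the two, so their step is unbiased. Zhuang et al. [1] prove that ACProp solves the example of [2] for all $\beta_1,\beta_2$, a property they call *always-convergence*. They also prove an $O(1/\sqrt T)$ rate.

ACProp is defined in [1] with a weighted projection onto a general feasible set. However, the examples in [1] live on an interval, and the rate is proved without constraints. This leaves a natural question: **on which feasible sets does ACProp always converge?**

**Table 1:** Worst-case behavior with one sample per step and constant $\beta_1,\beta_2$.

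| | Box | Any other compact convex set |
|---|---|---|
| ACProp and AdaShift | $O(1/\sqrt T)$ | Error floor for all $\beta_1,\beta_2$ |
| ACProp with the normal map | $O(1/\sqrt T)$ | $O(1/\sqrt T)$ |

We answer the question for all compact convex sets (Table 1).

- **Convergence condition.** *(a) Box vs non-box.* An async optimizer converges on every smooth stochastic problem over a set if and only if the set is a box. *(b) Size of the error.* For ACProp, the worst-case floor on every other set has exact order $(1-\beta_2)^2$, for a fixed strongly convex problem with additive noise. If the problem may depend on the hyper-parameters, the limit can be the worst feasible point.
- **Convergence rate.** We prove an $O(1/\sqrt T)$ rate on boxes, and the same rate on all compact convex sets for a normal-map version of ACProp. Neither result needs a monotone denominator, growing batches, or $\beta_1,\beta_2\to1$.

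## 2 Overview of algorithms

### 2.1 Notations

- $\mathcal F\subset\mathbb R^d$: a nonempty compact convex set, with normal cone $N(x)$. The start $x_1\in\mathcal F$ is arbitrary.
- $\Pi_D$: projection onto $\mathcal F$ in the norm $\|x\|_D^2=\langle x,Dx\rangle$. We write $\Pi=\Pi_I$.
- $f$: a function on $\mathbb R^d$ with $L$-Lipschitz gradient. Its minimum and maximum on $\mathcal F$ are $f^*$ and $M_f$.
- $G(x)=L\big(x-\Pi(x-\nabla f(x)/L)\big)$: the gradient mapping, which vanishes exactly at stationary points.
- $g_t$: the observed gradient, with $\mathbb E[g_t\mid\mathcal G_{t-1}]=\nabla f(x_t)$, where $\mathcal G_t$ is the history through step $t$. We set $g_t=0$ for $t\le0$.
- $M_g$: a bound on $\|g_t\|$ and on $\|\nabla f\|$ over $\mathcal F$.
- $\alpha_t=\alpha_0t^{-\eta}$: the learning rate, with $\alpha_0>0$ and $\eta\in(0,1)$.
- $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$: fixed hyper-parameters.

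The moving averages start at zero and act element-wise:
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2.$$

### 2.2 Algorithms

We study the update
$$x_{t+1}=\Pi_{D_t}\big(x_t-\alpha_tD_t^{-1}\hat g_t\big).\tag{1}$$
An *async optimizer with delay* $n\ge1$ has numerator $\hat g_t=\sum_{j=0}^{n-1}c_jg_{t-j}$, where the $c_j$ are nonnegative and sum to one.

**ACProp (Async-Center).** Here $D_t=\operatorname{diag}(\sqrt{s_{t-n}}+\epsilon)$. The standard method has $n=1$, and longer delays are suggested in [1].

**AdaShift (Async-Uncenter).** In its element-wise form, $D_t=\operatorname{diag}(\sqrt{v_{t-n}}+\epsilon)$.

**AdaBelief (Sync-Center).** Here $\hat g_t=m_t$ and $D_t=\operatorname{diag}(\sqrt{s_t}+\epsilon)$.

As in the analysis of [1], we omit bias correction and place $\epsilon$ outside the square root. The pseudo-code of [1] leaves $\epsilon$ out of the projection's subscript. We use the same $D_t$ in the step and the projection, so that the projection is well defined and stationary points are fixed by an exact gradient step. In all cases $C_lI\preceq D_t^{-1}\preceq C_uI$, with $C_l=1/(\epsilon+2M_g)$ and $C_u=1/\epsilon$.

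**ACProp with the normal map.** Fix $\lambda>0$, start from $z_1=x_1$, and take ACProp's $D_t$ with $n=1$:
$$z_{t+1}=z_t-\alpha_tD_t^{-1}\Big(g_t+\frac{z_t-x_t}{\lambda}\Big),\qquad x_{t+1}=\Pi(z_{t+1}).\tag{2}$$
This coincides with ACProp until $z_t$ first leaves $\mathcal F$. With $D_t=I$, it is the method of Qiu, Jiang and Milzarek [14], which is based on Robinson's normal map [18].

## 3 Analysis of the conditions for convergence

We first identify the sets on which async optimizers can fail, then measure the failure. The proofs are in Appendix A.

### 3.1 *Box vs Non-box*

A **box** is a set $\{a+\sum_j\theta_ju_j:0\le\theta_j\le l_j\}$, where the unit vectors $u_j$ have pairwise disjoint supports. A box with nonempty interior is a product of coordinate intervals. Balls and simplices of dimension at least two are not boxes.

**Theorem 3.1 (one problem defeats all decay rates).** *Suppose $\mathcal F$ is not a box. Fix $\epsilon>0$, a delay $n$ and a noise level $\sigma>0$. There are $y\in\mathbb R^d$, symmetric three-valued i.i.d. noise with $\|\xi_t\|\le\sigma$, and $c>0$ with the following property. Let*
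$$f(x)=\tfrac12\|x-y\|^2,\qquad g_t=\nabla f(x_t)+\xi_t,\qquad x^*=\Pi(y).$$
*Every async optimizer with delay $n$, centered or not, and with any $\beta_1,\beta_2,(c_j),\alpha_0,\eta,x_1$, satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|x_t-x^*\|^2\ge c\,\beta_1^2(1-\beta_2)^2\quad\text{almost surely}.$$

For this problem, $G(x)=x-x^*$ and $f(x)-f^*\ge\frac12\|x-x^*\|^2$ on $\mathcal F$. The regret therefore grows linearly. Fatou's lemma and Theorem 4.1 below give the classification.

**Corollary 3.2.** *Fix an async optimizer and its hyper-parameters. It satisfies $\frac1T\sum_{t\le T}\mathbb E\|G(x_t)\|^2\to0$ on every problem over $\mathcal F$ as in Section 2.1 if and only if $\mathcal F$ is a box.*

On the periodic example of [2], a large enough $\beta_2$ rescues RMSProp once the problem is fixed [7]. No value of $\beta_2$ rescues an async optimizer in Theorem 3.1.

The intuition is as follows. Near an optimum on the boundary, a noisy gradient occasionally pushes the iterate inward. The delay keeps that gradient out of the denominator during the push, but it enters the denominator while the iterate returns. The iterate thus leaves in one metric and comes back in another. On a slanted face this produces a sideways displacement with nonzero mean. On a box, all diagonal metrics agree on which direction is normal to a face, and the displacement disappears.

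### 3.2 *Fixed problem vs Fixed hyper-parameters*

**Theorem 3.3 (matching upper bound).** *Let $f$ be strongly convex and $g_t=\nabla f(x_t)+\xi_t$, with bounded, mean-zero, i.i.d. noise. Fix $\epsilon$ and $\beta_1$. Run either ACProp with a fixed delay or AdaBelief, on any compact convex $\mathcal F$. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[f(x_t)-f^*]\le C(1-\beta_2)^2,$$
*where $C$ does not depend on $\beta_2,\alpha_0,\eta$ or $x_1$.*

On the problem of Theorem 3.1, ACProp's average regret is therefore $\Theta((1-\beta_2)^2)$. Synchronous AdaBelief obeys the same upper bound. Outside boxes, the asynchronous update does not improve the worst-case order of the floor for this class of problems.

If the hyper-parameters are fixed first, the error can be as large as possible.

**Theorem 3.4 (convergence to the worst point).** *Let $\mathcal F$ be the triangle with vertices $(1,0)$, $(\frac12,0)$ and $(0,1)$. For all $\beta_1,\beta_2,\epsilon$, there are $M>0$ and two-valued, unbiased, i.i.d. gradients of*
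$$f(x)=-M\big(3x^{(1)}+x^{(2)}\big)$$
*such that ACProp with $n=1$ converges almost surely to $(0,1)$, the unique maximizer of $f$ on $\mathcal F$. This holds for all $\alpha_0,\eta,x_1$.*

## 4 Analysis on convergence rate

In this section $\lambda=C_l/(2LC_u)$, and $f$ need not be convex. The proofs are in Appendix B.

**Theorem 4.1 (boxes).** *If $\mathcal F$ is a box, every async optimizer with delay $n$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|G(x_t)\|^2\le\frac{9}{2C_l}\Big[\frac{M_f-f^*}{\alpha_0}T^{\eta-1}+\frac{7nC_u^2M_g^2\alpha_0}{\lambda(1-\eta)}T^{-\eta}\Big]+\frac{(n-1)M_g^2}{T}.$$

**Theorem 4.2 (all compact convex sets).** *If $\alpha_0\le\lambda C_l/(9C_u^2)$, the iteration (2) satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{dist}\big(0,\nabla f(x_t)+N(x_t)\big)^2\le\frac9{C_l}\Big[\frac{M_f-f^*+\lambda M_g^2}{\alpha_0}T^{\eta-1}+\frac{C_u^2M_g^2\alpha_0}{\lambda(1-\eta)}T^{-\eta}\Big].$$

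Both bounds are $O(1/\sqrt T)$ at $\eta=\frac12$, which is the unconstrained rate of [1]. The distance in Theorem 4.2 is at least $\|G(x_t)\|$.

**Remark.** The proof of Theorem 4.2 uses only that $D_t^{-1}$ is symmetric, $\mathcal G_{t-1}$-measurable, and between $C_lI$ and $C_uI$. It also covers full-matrix preconditioners.

## 5 Related Works

Delayed denominators are used in [1, 3, 5, 6] to remove the bias found in [2]. Recent extensions of that counterexample [9] still concern an interval. For synchronous methods, large $\beta_2$ gives convergence to a neighborhood of stationarity [7, 8].

With constraints, combining an adaptive step with a *Euclidean* projection is known to fail [16]. Our lower bounds concern the matched projection that is meant to cure this. Alacaoglu et al. [10] obtain $O(\log T/\sqrt T)$ for weakly convex problems using AMSGrad's monotone denominator. Results for general preconditioners use large batches [11], use increasingly long gradient averages [17], or retain a noise term [12]. Theorem 3.1 shows that, on every non-box, boundedness and predictability of the preconditioner cannot replace such devices.

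Duchi and Ruan [15] observed that projected SGD keeps leaving the active constraint. We show that these excursions create a bias when the metric moves. Our proofs borrow the stationary queue construction of Loynes [20], the Moreau envelope argument of Davis and Drusvyatskiy [13], and smoothing by a difference of Moreau envelopes [19].

## 6 Conclusion

An unbiased adaptive step can become biased after projection. Boxes are exactly the compact convex sets on which ACProp and AdaShift always converge. On every other set there is a problem on which ACProp has an error floor of order $(1-\beta_2)^2$. The normal map removes the floor while keeping ACProp's denominator. These results are theoretical, and we have not measured the size of the effect in applications.

## References

1. J. Zhuang, Y. Ding, T. Tang, N. Dvornek, S. Tatikonda, J. Duncan. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS, 2021.
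2. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
3. Z. Zhou et al. AdaShift: Decorrelation and convergence of adaptive learning rate methods. ICLR, 2019.
4. J. Zhuang et al. AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients. NeurIPS, 2020.
5. P. Savarese, D. McAllester, S. Babu, M. Maire. Domain-independent dominance of adaptive methods. CVPR, 2021.
6. S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. NeurIPS, 2024.
7. N. Shi, D. Li, M. Hong, R. Sun. RMSprop converges with proper hyper-parameter. ICLR, 2021.
8. Y. Zhang et al. Adam can converge without any modification on update rules. NeurIPS, 2022.
9. S. Heilman, S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519.
10. A. Alacaoglu, Y. Malitsky, V. Cevher. Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650.
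11. J. Yun, A. Lozano, E. Yang. A general family of stochastic proximal gradient methods for deep learning. arXiv:2007.07484.
12. X. Zhu, Z. Huang. High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736.
13. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
14. J. Qiu, L. Jiang, A. Milzarek. A normal map-based proximal stochastic gradient method: Convergence and identification properties. arXiv:2305.05828.
15. J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Ann. Statist., 2021.
16. X. Chen et al. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. NeurIPS, 2019.
17. F. Huang, J. Li, H. Huang. SUPER-ADAM: Faster and universal framework of adaptive gradients. NeurIPS, 2021.
18. S. Robinson. Normal maps induced by linear transformations. Math. Oper. Res., 1992.
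19. K. Sun, X. A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. INFORMS J. Optim., 2023.
20. R. Loynes. The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc., 1962.
21. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
22. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal., 1976.

## A Analysis on convergence conditions

### A.1 Basic facts

Put $\Delta_t=(x_{t+1}-x_t)/\alpha_t$. For a bounded sequence $(y_t)_{t\in\mathbb Z}$, write $\bar y_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jy_{t-j}$ and $\hat y_t=\sum_jc_jy_{t-j}$. Symbols introduced inside a proof are local to it.

**(F1)** The optimality condition for (1) is
$$\langle D_t\Delta_t+\hat g_t,\,x_{t+1}-y\rangle\le0\qquad(y\in\mathcal F).$$
Taking $y=x_t$ gives $\|\Delta_t\|\le M_g/\epsilon$.

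**(F2)** If the numbers $a_t$ lie in an interval of length $R$, summation by parts gives
$$\Big|\sum_{t=t_0}^T\frac{a_{t+1}-a_t}{\alpha_t}\Big|\le\frac R{\alpha_T}=o(T).$$

**(F3)** The formula $s_t=(1-\beta_2)\sum_{j\ge0}\beta_2^j(g_{t-j}-\bar g_{t-j})^2$, and its analogue for $v_t$, make sense for any bounded history. In each coordinate, $\sqrt{s_t}$ and $\sqrt{v_t}$ are seminorms of the history, and $\sqrt{s_t}$ vanishes on constant histories. If two histories differ by $(y_j)$, the triangle and Jensen inequalities give
$$\|D_t-D_t'\|^2\le4\sum_{j\ge0}\pi_j\|y_{t-j}\|^2,$$
where $\pi$ is a probability vector with geometric tail.

### A.2 Geometry of non-boxes

Let $V=\operatorname{span}(\mathcal F-\mathcal F)$. A *unit normal* at $x$ is a unit vector in $V\cap N(x)$. A point is *smooth* if it has exactly one unit normal. We use two classical results.

- Within its affine hull, $\mathcal F$ is the intersection of its supporting half-spaces at smooth points [21, Theorem 18.8].
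- A finite convex function $h$ on an open convex set is differentiable at almost every $y$, with $\sup_{v\in\partial h(y')}\|v-\nabla h(y)\|=O(\|y'-y\|)$ as $y'\to y$. This follows from Alexandrov's theorem in the form given by Mignot [22].

**Lemma A.1.** *If $\mathcal F$ is not a box, there are a point $x^*\in\mathcal F$ with unit normal $\nu$, a vector $\tau\in V\cap\nu^\perp$, an index $i$ with $\nu_i\tau_i\ne0$, and $K<\infty$ such that*
$$\|u-\nu\|\le K\|x-x^*\|\quad\text{for every unit normal }u\text{ at any }x\in\mathcal F.\tag{3}$$

*Proof.* Call a unit vector $\nu\in V$ *split* if its support is disjoint from that of every vector in $V\cap\nu^\perp$.

Let $\nu,\nu'$ be split, and write $\nu'=a\nu+\tau$ with $\tau\perp\nu$. Suppose $a\ne0$ and $\tau\ne0$. Then $\nu-a\nu'=(1-a^2)\nu-a\tau$ is orthogonal to $\nu'$, and both vectors are nonzero on the support of $\nu$. This contradicts the assumption on $\nu'$. Hence split vectors either agree up to sign or have disjoint supports. In particular, there are finitely many.

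If the normal at every smooth point is split, then $\mathcal F$ is cut out by half-spaces with normals $\pm u_j$ of disjoint supports. By compactness, the $u_j$ span $V$ and both signs occur. So $\mathcal F$ is a box.

Otherwise, some smooth point has a non-split normal, and $\dim V\ge2$. The normal cone has closed graph, so unit normals at nearby points are close to this normal. They are therefore non-split too. Locally, the relative boundary is the graph of a convex function $h$, with unit normals $(v,-1)/\sqrt{1+\|v\|^2}$ for $v\in\partial h$. Choose $x^*$ in this neighborhood using the second result above. Then (3) holds near $x^*$. It holds elsewhere after increasing $K$, since $\|u-\nu\|\le2$. ∎

### A.3 Proof of Theorem 3.1

Take $x^*,\nu,\tau,i$ from Lemma A.1. Reflecting a coordinate commutes with (1), so we may assume $\nu_i>0$. Rescale $\tau$ so that $\tau_i=1$.

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d., equal to each of $\pm\sigma$ with probability $p$ and to $0$ otherwise. Set
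$$y=x^*+\mu\nu,\qquad\xi_t=\zeta_te_i.$$
We choose $\mu\in(0,\sigma/4]$ in Step 1 and $p$ in Step 3. Positive constants $c,C$, and the constants in $O(\mathcal E_t)$ below, depend only on $\mathcal F,\epsilon,n,\sigma$.

**Step 1: a stationary model.** Consider the history $g_t^\circ=-\mu\nu+\zeta_te_i$. Its denominator is
$$D_t^\circ=D^\circ+\delta_te_ie_i^\top,\qquad\delta_t=\sqrt{a^2+S_t}-a,\qquad S_t=\beta_2S_{t-1}+(1-\beta_2)X_{t-n}.$$
The table gives the ingredients, together with a scale $\chi$ used later.

| | $D^\circ$ | $a$ | $X_t$ | $\chi$ |
|---|---|---|---|---|
| Centered | $\epsilon I$ | $0$ | $\beta_1^2(\zeta_t-\bar\zeta_{t-1})^2$ | $\beta_1$ |
| Uncentered | $\epsilon I+\mu\operatorname{diag}\lvert\nu\rvert$ | $\mu\nu_i$ | $\zeta_t^2-2a\zeta_t$ | $1$ |

In both cases $0\le X_t\le4\sigma^2$ and $\mathbb EX_t\le4p\chi^2\sigma^2$. Also, $\delta_t\in[0,2\sigma]$ depends only on the noise up to time $t-n$.

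Let $P$ be the orthogonal projector onto $V$, and put $e=Pe_i$. Let $B_t$ and $B$ be the inverses of $PD_t^\circ$ and $PD^\circ$ on $V$. They are symmetric, with eigenvalues in $[1/(\epsilon+3\sigma),1/\epsilon]$. Put
$$h=\langle e,B\nu\rangle,\qquad k=\langle\nu,B\nu\rangle,\qquad l=\langle e,Be\rangle.$$
The Sherman–Morrison formula gives
$$h_t:=\langle e,B_t\nu\rangle=\frac h{1+l\delta_t},\qquad k_t:=\langle\nu,B_t\nu\rangle=\frac{k+(kl-h^2)\delta_t}{1+l\delta_t}.$$

In both cases $h\to\nu_i/\epsilon$ as $\mu\to0$. Put $h_*=\nu_i/(2\epsilon+4\sigma)$. Fix $\mu$ so small that $h\ge\nu_i/(2\epsilon)$ in both cases and $n\mu/\epsilon\le\sigma h_*/2$. Then $h_*\le h_t\le1/\epsilon$.

Define $\phi_t=\delta_th_t/k_t$. Then $\phi_t=F(S_t)$, where
$$F(S)=\frac{h\delta}{k+(kl-h^2)\delta},\qquad\delta=\sqrt{a^2+S}-a.$$
Since $kl\ge h^2$, the function $F$ is increasing and concave. It satisfies $c\delta\le F(S)\le C\delta$ for $S\in[0,4\sigma^2]$.

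**Step 2: a queue for the distance to the boundary.** Put
$$I_t=\hat\zeta_th_t-\mu k_t,\qquad W_t=\sup_{r\ge0}\sum_{j=t-r}^{t-1}I_j,$$
so that $W_{t+1}=(W_t+I_t)^+$. We have $I_t\le A_t-b$, where $A_t=\epsilon^{-1}\sum_{j=0}^{n-1}|\zeta_{t-j}|$ and $b=\mu/(\epsilon+3\sigma)$.

A sum of $r$ consecutive $A_t$ is at most $(n\sigma/\epsilon)Q_r$, where $Q_r$ counts the nonzero noises among $rn$ consecutive ones. A union bound gives $\mathbb P(Q_r\ge u)\le2^{rn}(2p)^u$ for $u>0$.

Put $\kappa=b\epsilon/(n\sigma)$, define $p_0$ by $2^n(2p_0)^\kappa=\frac12$, and assume $p\le p_0$. Then
$$\mathbb P(I_1+\dots+I_r\ge0)\le2^{-r}.\tag{4}$$
By Borel–Cantelli, the supremum defining $W_t$ is attained almost surely, and $W_{t-r}=0$ at a maximizing $r$. By ergodicity, the zeros of $W$ are unbounded in both directions.

Let $t^-\le t<t^+$ be consecutive zeros, and put $\ell_t=t^+-t^-$. If $\ell_t=r+1\ge2$, the $r$ increments starting at $t^-\in[t-r,t]$ have positive sum. By (4), this has probability at most $(r+1)2^{-r}$. Hence $\mathbb E\ell_t^2\le C$.

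For $j\ge1$, define
$$Z_j=\max_{1\le r\le j}\big(A_{j-r}+\dots+A_{j-1}-b(r-1)\big)\ge0.$$
It depends only on the noise after time $-n$. Unrolling the recursion for $W$ gives
$$W_j\le(W_0-b)^++Z_j.\tag{5}$$
The bound on $Q_r$ gives, uniformly in $j$,
$$\mathbb EZ_j\le C\sum_{r\ge1}r2^{rn}(2p)^{\max\{1,\kappa(r-1)\}}\le Cp\sum_{r\ge1}r2^{rn}(2p_0)^{\kappa(r-1)-1}\le Cp.\tag{6}$$

**Step 3: the sideways drift is positive.** Define $J=\mathbb E[\phi_0(W_0-W_1)]$ and $U_t=\phi_t-\beta_2\phi_{t-1}$. Concavity of $F$ gives
$$U_0\ge(1-\beta_2)F(X_{-n})\ge0,$$
$$\mathbb EU_0=(1-\beta_2)\mathbb EF(S_0)\le(1-\beta_2)F(\mathbb EX_0)\le C(1-\beta_2)\chi\sqrt p.$$
Since $\phi_0=\sum_{j\ge0}\beta_2^jU_{-j}$, stationarity and summation by parts give
$$J=\sum_{j\ge0}\beta_2^j\,\mathbb E[U_0(W_j-W_{j+1})]=(1-\beta_2)\sum_{j\ge1}\beta_2^{j-1}\,\mathbb E[U_0(W_0-W_j)].$$
The variable $U_0$ is independent of each $Z_j$. By (5) and (6),
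$$J\ge\mathbb E[U_0\min(W_0,b)]-Cp\,\mathbb EU_0.$$

Consider the event on which $\zeta_{-n}=\sigma$, all other $\zeta_j$ with $-2n<j<0$ vanish, and $\bar\zeta_{-n-1}\le0$. By symmetry, its probability is at least $\frac12p(1-2p)^{2n-2}\ge cp$. On this event $F(X_{-n})\ge c\chi$. Also $\hat\zeta_{-n+j}=c_j\sigma$ for $0\le j<n$, so
$$W_0\ge I_{-n}+\dots+I_{-1}\ge\sigma h_*-n\mu/\epsilon\ge\sigma h_*/2.$$
Therefore $J\ge(1-\beta_2)\chi(cp-Cp^{3/2})$. Fixing a small $p$, which depends only on $\mathcal F,\epsilon,n,\sigma$, we obtain
$$J\ge c\beta_1(1-\beta_2).\tag{7}$$

**Step 4: comparison with the optimizer.** Put
$$\mathcal E_t=\|x_{t+1}-x^*\|+\|\hat g_t-\hat g_t^\circ\|+\|D_t-D_t^\circ\|.$$
For $t\ge1$ we have $g_t-g_t^\circ=x_t-x^*$. By (F3),
$$\sum_{t\le T}\mathcal E_t^2\le C\sum_{t\le T}\|x_t-x^*\|^2+o(T).\tag{8}$$

By (F1), $-P(D_t\Delta_t+\hat g_t)=\lambda_tu_t$ with $0\le\lambda_t\le C$. Here $u_t$ is a unit normal at $x_{t+1}$ whenever $\lambda_t>0$. Using (3), we get
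$$\Delta_t=(\mu-\lambda_t)B_t\nu-\hat\zeta_tB_te+O(\mathcal E_t),$$
$$q_t:=\langle\nu,\Delta_t\rangle=-I_t-\lambda_tk_t+O(\mathcal E_t).\tag{9}$$
Let $w=-D^\circ\tau$. Then $\langle w,B_t\nu\rangle=-\langle\tau,\nu\rangle+\delta_th_t=\phi_tk_t$. Eliminating $\lambda_t$ gives
$$\langle w,\Delta_t\rangle=\phi_tq_t+\psi_t\hat\zeta_t+O(\mathcal E_t),\qquad\psi_t=\phi_th_t-\langle w,B_te\rangle.\tag{10}$$
The factor $\psi_t$ is a bounded function of $\delta_t$, so $\mathbb E[\psi_t\hat\zeta_t]=0$.

We claim that, whenever $t^-\ge1$,
$$q_t\ge W_t-W_{t+1}-C\Big(\ell_t\mathcal E_t+\sum_{j=t^-}^{t-1}\mathcal E_j+\frac{\ell_t^2}t\Big).\tag{11}$$
Note that $W_t-W_{t+1}=\min(W_t,-I_t)$. If $\lambda_t=0$, the claim follows from (9).

If $\lambda_t>0$, then $\langle u_t,x_{t+1}-x_{t^-}\rangle\ge0$. Equivalently,
$$\sum_{j=t^-}^t\frac{\alpha_j}{\alpha_{t^-}}\langle u_t,\Delta_j\rangle\ge0.$$
The sum has at most $\ell_t$ terms, and $0\le1-\alpha_j/\alpha_{t^-}\le\ell_t/t$. By (3),
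$$\sum_{j=t^-}^tq_j\ge-C\ell_t\mathcal E_t-C\ell_t^2/t.$$
For $j<t$, insert $q_j\le-I_j+C\mathcal E_j$ from (9). Since $\sum_{j=t^-}^{t-1}I_j=W_t$, this proves (11).

**Step 5: averaging.** Insert (11) into (10), using $0\le\phi_t\le C$, and average over $t\le T$. Only finitely many $t\ge1$ have $t^-<1$. Each $\mathcal E_j$ appears in at most $\ell_j$ of the inner sums.

The average of $\langle w,\Delta_t\rangle$ tends to zero by (F2). By the ergodic theorem, the averages of $\phi_t(W_t-W_{t+1})$, $\psi_t\hat\zeta_t$ and $\ell_t^2$ tend almost surely to $J$, $0$ and $\mathbb E\ell_0^2$. In particular, the average of $\ell_t^2/t$ tends to zero. Hence
$$J\le\frac CT\sum_{t\le T}\ell_t\mathcal E_t+o(1)\le C\Big(\frac1T\sum_{t\le T}\mathcal E_t^2\Big)^{1/2}+o(1).$$
Combining this with (7) and (8) proves the theorem. ∎

### A.4 Proof of Theorem 3.3

Put $\theta=1-\beta_2$. Constants in this proof do not depend on $\theta,\alpha_0,\eta,x_1$. By compactness we may assume that $\theta$ is small. For AdaBelief, set $n=0$ and $c_j=(1-\beta_1)\beta_1^j$ for $j\ge0$. In all cases $\sum_j(j+1)c_j\le C$. Extend the noise to an i.i.d. sequence on $\mathbb Z$.

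For uniformly bounded random variables $a_t$, let $\mathbb A[a_t]$ be the limit of $\frac1T\sum_{t\le T}\mathbb Ea_t$ along a free ultrafilter. Choose the ultrafilter so that $\mathbb A[f(x_t)-f^*]$ is the limsup in the theorem. The functional $\mathbb A$ is linear, positive and shift invariant.

We write $o(1)$ for terms that tend to zero uniformly as $t\to\infty$, with $\theta$ fixed. They vanish under $\mathbb A$. Note that $x_{t+j}=x_t+o(1)$ for fixed $j$. By (F2) and Taylor's formula,
$$\mathbb A\langle\nabla h(x_t),\Delta_t\rangle=0\quad\text{for every }h\text{ with Lipschitz gradient}.\tag{12}$$
Let $x^*$ minimize $f$ on $\mathcal F$, and put $e_t=x_t-x^*$ and $r=(\mathbb A\|e_t\|^2)^{1/2}$.

**Step 1: the denominator.** Define, element-wise,
$$S=\mathbb E(\xi_0-\bar\xi_0)^2,\qquad X_t=(\xi_{t-n}-\bar\xi_{t-n})^2-S,\qquad Y_t=\theta\sum_{j\ge0}\beta_2^jX_{t-j}.$$
Apply (F3) to the histories $(g_j)_j$ and $(\xi_j+\nabla f(x_t))_j$. This gives
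$$D_t=D_t^\circ+o(1),\qquad D_t^\circ=\operatorname{diag}(\sqrt{S+Y_t}+\epsilon).$$
In a coordinate with $S_i=0$, the entry of $D_t^\circ$ is constant.

Changing $\xi_{t-n-j}$ changes $Y_t$ by at most $C\theta\sum_{k=0}^j\beta_2^k\beta_1^{j-k}$. These bounds have maximum $O(\theta)$ and sum $O(1)$, so their squares sum to $O(\theta)$. The bounded differences inequality yields
$$\mathbb E\|Y_t\|^2\le C\theta,\qquad\mathbb E\|Y_t\|^4\le C\theta^2.\tag{13}$$
As $j\to\infty$, $Y_t$ is uniformly approximated by a function of $\xi_{t-j},\dots,\xi_t$. That function is independent of $e_{t-j}=e_t+o(1)$. Hence
$$\mathbb A\big[\|e_t\|^2\|Y_t\|^2\big]=r^2\,\mathbb E\|Y_0\|^2\le C\theta r^2.\tag{14}$$

We have $\|Y_t-Y_{t-1}\|\le C\theta$. If $|Y_{t-1,i}|\le S_i/2$ for all $i$, it follows that
$$D_t^\circ\preceq(1+\gamma)D_{t-1}^\circ,\qquad\gamma=K\theta,\tag{15}$$
for a constant $K\ge1$. By (13), the inequality (15) fails with probability at most $C\theta^2$. We assume $\gamma<1$.

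**Step 2: displacement over one memory length.** Put $Z_0=0$ and $Z_t=(1-\gamma)Z_{t-1}+\Delta_t$, so that $\|Z_t\|\le C/\gamma$. Define feasible points by $\tilde x_1=x_1$ and $\tilde x_{t+1}=(1-\gamma)\tilde x_t+\gamma x_t$. Then
$$\frac{x_{t+1}-\tilde x_{t+1}}{\alpha_t}=\sum_{j=0}^{t-1}(1-\gamma)^j\frac{\alpha_{t-j}}{\alpha_t}\Delta_{t-j}=Z_t+o(1).$$
Apply (F1) with $y=\tilde x_{t+1}$, and use $\hat g_t=\nabla f(x_t)+\hat\xi_t+o(1)$:
$$\mathbb A\langle D_t^\circ\Delta_t,Z_t\rangle\le-\mathbb A\langle\nabla f(x_t),Z_t\rangle-\mathbb A\langle\hat\xi_t,Z_t\rangle.$$
The first term on the right vanishes, by expanding $Z_t$ and using (12). Since $\xi_{t-j}$ is independent of $Z_{t-j-1}$, we have $|\mathbb E\langle\xi_{t-j},Z_t\rangle|\le C(j+1)$. So the right side is at most $C$.

On the other hand,
$$2\langle D_t^\circ\Delta_t,Z_t\rangle\ge\|Z_t\|_{D_t^\circ}^2-(1-\gamma)^2\|Z_{t-1}\|_{D_t^\circ}^2.$$
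Use (15) where it holds, together with $(1-\gamma)^2(1+\gamma)\le1-\gamma$. Elsewhere, use $\|Z_{t-1}\|\le C/\gamma$. This gives $\gamma\epsilon\,\mathbb A\|Z_t\|^2\le C+C\theta^2/\gamma^2$, so
$$\mathbb A\|Z_t\|^2\le C/\theta.\tag{16}$$

**Step 3: the regret.** We have $\mathbb A\langle\hat\xi_t,e_t\rangle=0$, because $e_t=e_{t-j}+o(1)$ and $e_{t-j}$ is independent of $\xi_{t-j}$. Convexity and (F1) with $y=x^*$ give
$$\mathbb A[f(x_t)-f^*]\le\mathbb A\langle\hat g_t,e_t\rangle\le-\mathbb A\langle D_t^\circ\Delta_t,e_t\rangle.$$
When $S_i>0$, expand
$$\sqrt{S_i+Y_{t,i}}=\sqrt{S_i}+\frac{Y_{t,i}}{2\sqrt{S_i}}+O(Y_{t,i}^2).$$
The constant part of $D_t^\circ$ contributes zero by (12). The remainder contributes at most $C\theta r$ by (13).

For the linear part, fix a coordinate and drop its index. Then
$$Y_t\Delta_t=Y_tZ_t-(1-\gamma)\beta_2Y_{t-1}Z_{t-1}-(1-\gamma)\theta X_tZ_{t-1}.$$
Multiplying by $e_t$ and using shift invariance gives
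$$\big|\mathbb A[e_tY_t\Delta_t]\big|\le(\gamma+\theta)\big|\mathbb A[e_tY_tZ_t]\big|+\theta\big|\mathbb A[e_tX_tZ_{t-1}]\big|.$$
The first average on the right is at most $Cr$ in absolute value, by (14), (16) and Cauchy–Schwarz. For the second, $|\mathbb E[X_t\mid\mathcal G_{t-j}]|\le C\beta_1^j$ gives
$$\big|\mathbb A[e_tX_tZ_{t-1}]\big|\le\sum_{j\ge1}\big|\mathbb A[e_{t-j}\Delta_{t-j}X_t]\big|\le Cr.$$

Thus $\mathbb A[f(x_t)-f^*]\le C\theta r$. Strong convexity gives $r^2\le C\,\mathbb A[f(x_t)-f^*]$. Together these imply $\mathbb A[f(x_t)-f^*]\le C\theta^2$. ∎

### A.5 Proof of Theorem 3.4

**Step 1: the problem.** Put $\rho=\max(\beta_1,\sqrt{\beta_2})$, $p=(1-\rho)/2$ and $q=1-p>\rho$. Let $b_t$ be i.i.d. Bernoulli$(p)$ for $t\ge1$, and zero for $t\le0$. The gradients are
$$g_t=-M\big(3-z(b_t-p),\ 1\big).$$
To choose $z$ and $M$, define
$$r_k^2=\sum_{j=0}^{k-1}\beta_2^{k-1-j}\beta_1^{2j},\qquad c_*=\beta_1(1-\beta_1)\sqrt{1-\beta_2},\qquad C_*=2+\frac1{c_*}\sum_{j\ge1}\sqrt{1+j}\,\Big(\frac\rho q\Big)^j.$$
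Take $z=72C_*/(p^2q)$. Take an integer $\ell\ge2z$ with $zC_*q^\ell\le\frac14$, and set $M=\epsilon/(zr_\ell)$. Write $\gamma_t=\alpha_tM/\epsilon$ and $\epsilon D_t^{-1}=\operatorname{diag}(a_t,a_t')$, so that $a_t,a_t'\in(0,1]$.

**Step 2: the denominator.** Let $R_t^2\le1$ be the centered second momentum of $(b_j)$. Suppose the maximal constant run ending at $t$ has length $k$.

At the start of the run, $|b_j-\bar b_j|$ has some value $u\in[\beta_1(1-\beta_1),1]$. It then shrinks by a factor $\beta_1$ per step. So $R_t^2=\beta_2^kR_{t-k}^2+(1-\beta_2)u^2r_k^2$. Since $r_k^2\ge\beta_2^{k-1}$,
$$c_*r_k\le R_t\le r_k.$$
By (F3),
$$a_t'=1-o(1),\qquad a_t=\frac1{1+R_{t-1}/r_\ell}+o(1).$$

Define $A_t=r_\ell/(c_*r_k)$ if the run ending at $t-1$ has length $k<\ell$, and $A_t=1$ otherwise. Then $a_t\le A_t+o(1)$, and $A_t$ depends only on $b_{t-\ell},\dots,b_{t-1}$.

The number $r_k^2/\rho^{2(k-1)}$ is the $k$-th partial sum of a non-increasing positive sequence. Hence $r_\ell/r_{\ell-j}\le\sqrt{1+j}\,\rho^j$. For $t>\ell$, a run of length $k<\ell$ has probability $pq^k+qp^k\le q^k$. A run of length at least $\ell$ has probability at most $2q^\ell$. Therefore
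$$\mathbb EA_t\le C_*q^\ell.\tag{17}$$

**Step 3: a drift criterion.** Call a bounded random sequence $(e_t)$ *negligible* if, for every $c>0$,
$$\sup_{t'\ge t}\sum_{j=t}^{t'-1}\gamma_j(e_j-c)\to0\quad\text{almost surely as }t\to\infty.$$
Finite sums of negligible sequences are negligible. So are the following:

- sequences that tend to zero;
- differences $y_t-y_{t-k}$ with $y$ bounded and $k$ fixed, by summation by parts;
- bounded adapted sequences with $\mathbb E[e_t\mid\mathcal G_{t-k}]=0$ for a fixed $k\ge1$ and all large $t$.

For the last item, split time into $k$ residue classes, each of which carries a martingale difference sequence. Suppose $|e_t|\le B$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales show that the supremum along one class exceeds $\delta$ with probability at most $\exp(-2c\delta/(B^2\gamma_t))$. This is summable in $t$.

Now suppose that $V_t\ge0$ and, for all large $t$,
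$$V_{t+1}\le\max\{\varepsilon_t,\ V_t+\gamma_t(e_t-c)\},\tag{18}$$
where $\varepsilon_t\to0$, $c>0$, and $e$ is negligible. Then $V_t\to0$. To see this, unroll (18) from a large time $t_0$. The term starting from $V_{t_0}$ tends to $-\infty$, since $\sum\gamma_t=\infty$. The terms starting from some $\varepsilon_j$ have a common upper bound that tends to zero as $t_0\to\infty$.

**Step 4: the drift.** The triangle is given by $x^{(1)}+x^{(2)}\le1$, $2x^{(1)}+x^{(2)}\ge1$ and $x^{(2)}\ge0$. With nonnegative multipliers $\lambda_t,\lambda_t',\lambda_t''$ for these constraints,
$$\frac{x_{t+1}-x_t}{\gamma_t}=\Big(a_t(3+pz-zb_t-\lambda_t+2\lambda_t'),\ \ a_t'(1-\lambda_t+\lambda_t'+\lambda_t'')\Big).\tag{19}$$
Put $W_t=1-x_t^{(1)}-x_t^{(2)}$ and $H_t=\mathbf 1[W_t=0]$. If $W_{t+1}>0$, then $\lambda_t=0$. Hence
$$W_{t+1}\le\max\{0,\ W_t+\gamma_t(za_tb_t-a_t')\}.\tag{20}$$
Since $z\,\mathbb EA_t\le\frac14$, Step 3 gives $W_t\to0$. Inequality (20) also gives
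$$W_{t+1}-W_t\le\gamma_t(za_t-a_t'+H_{t+1}).\tag{21}$$

Let $E_t$ be the event that $b_{t-\ell-1}=1$ and $b_{t-\ell}=\dots=b_t=0$. Its probability is $\pi=pq^{\ell+1}$. Suppose that $t$ is large, $E_t$ occurs, and $H_{t-\ell-1}=1$. Then (20) and $\ell\ge2z$ give $W_t=0$, and Step 2 gives $a_t\ge\frac12-o(1)$. Since $W_{t+1}\ge0$, (19) forces $\lambda_t(a_t+a_t')\ge a_tpz$. Therefore
$$a_t\lambda_t\ge\frac{a_t^2}{1+a_t}\,pz\ge\frac{pz}6-o(1).$$

Set $\vartheta=\pi pz/6$ and $V_t=x_t^{(1)}+\vartheta W_t$. If $\lambda_t'=0$, then (19) and (21) give
$$\begin{aligned}\frac{V_{t+1}-V_t}{\gamma_t}\le{}&(3+\vartheta z)A_t-\vartheta-za_t(b_t-p)\\&-\frac{pz}6H_{t-\ell-1}(\mathbf 1_{E_t}-\pi)+\vartheta(H_{t+1}-H_{t-\ell-1})+o(1).\end{aligned}$$
The last four terms are negligible, and so is $A_t-\mathbb EA_t$. By (17) and the choices of $z$ and $\ell$, we have $(3+\vartheta z)\mathbb EA_t\le\vartheta/2$.

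If $\lambda_t'>0$, the second constraint is active at $x_{t+1}$. Then $x_{t+1}^{(1)}=W_{t+1}$, so $V_{t+1}=(1+\vartheta)W_{t+1}$.

Thus (18) holds with $c=\vartheta/2$ and $\varepsilon_t=(1+\vartheta)W_{t+1}$. Hence $V_t\to0$, which means $x_t\to(0,1)$. ∎

## B Convergence analysis for stochastic non-convex optimization

We use $\lambda L\le\frac12$ and $\sum_{t\le T}\alpha_t\le\alpha_0T^{1-\eta}/(1-\eta)$ throughout.

### B.1 Proof of Theorem 4.1

Let $U$ have the directions $u_j$ of the box as its columns. Their supports are disjoint, so $A_t=(U^\top D_tU)^{-1}$ is diagonal, with entries in $[C_l,C_u]$. Passing to the coordinates $\theta_j$ preserves $\|G\|$ and the bounds $L$ and $M_g$. We may therefore assume that $\mathcal F$ is a product of intervals and
$$x_{t+1}=\Pi(x_t-\alpha_tA_t\hat g_t),$$
where $A_t$ is diagonal and $\mathcal G_{t-n}$-measurable.

For $x\in\mathcal F$, define
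$$\varphi(x)=\min_{y\in\mathcal F}\Big\{f(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}\in[f^*,M_f].$$
The minimizer satisfies $x^+=\Pi(x-\lambda\nabla f(x^+))$, so it is $2$-Lipschitz in $x$. Thus $r(x)=(x-x^+)/\lambda$ is $(3/\lambda)$-Lipschitz. Since $\Pi$ clips each coordinate and $\lambda\le1/L$,
$$\|G(x)\|\le\lambda^{-1}\|x-\Pi(x-\lambda\nabla f(x))\|\le\tfrac32\|r(x)\|.$$
Clipping also shows that each $r_i(x)$ lies between $0$ and $\partial_if(x^+)$. Hence $\|r(x)\|\le M_g$, and
$$\langle r(x),A_t\nabla f(x)\rangle\ge(C_l-C_u\lambda L)\|r(x)\|^2=\frac{C_l}2\|r(x)\|^2.\tag{22}$$
Taking $y=x_t^+$ in the definition of $\varphi(x_{t+1})$ gives
$$\varphi(x_{t+1})\le\varphi(x_t)-\alpha_t\langle r(x_t),A_t\hat g_t\rangle+\frac{\alpha_t^2C_u^2M_g^2}{2\lambda}.\tag{23}$$

Let $t\ge n$, and put $t'=t-n+1$ and $\delta=(n-1)C_uM_g\alpha_{t'}$. The points $x_{t'},\dots,x_t$ lie within $\delta$ of $x_t$. With $\xi_j=g_j-\nabla f(x_j)$, we therefore have $\|\hat g_t-\nabla f(x_t)-\hat\xi_t\|\le L\delta$ and $\|\hat\xi_t\|\le2M_g$.

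Both $x_{t'}$ and $A_t$ are $\mathcal G_{t-n}$-measurable, so $\mathbb E\langle r(x_{t'}),A_t\hat\xi_t\rangle=0$. By (22) and the Lipschitz bound on $r$,
$$\mathbb E\langle r(x_t),A_t\hat g_t\rangle\ge\frac{C_l}2\mathbb E\|r(x_t)\|^2-\frac{7C_uM_g\delta}\lambda.$$
Substituting into (23) gives
$$\frac{2C_l}9\mathbb E\|G(x_t)\|^2\le\frac{\mathbb E\varphi(x_t)-\mathbb E\varphi(x_{t+1})}{\alpha_t}+\frac{7nC_u^2M_g^2}\lambda\alpha_{t'}.$$
Sum over $n\le t\le T$ using (F2), and bound the first $n-1$ terms by $\|G\|^2\le M_g^2$. ∎

### B.2 Proof of Theorem 4.2

For $z\in\mathbb R^d$, put $x=\Pi(z)$ and
$$R(z)=\nabla f(x)+\frac{z-x}\lambda\in\nabla f(x)+N(x).$$
It suffices to bound $\|R(z_t)\|^2$. Define
$$\Phi(z)=\frac{\|z-x\|^2}{2\lambda}+\max_{y\in\mathbb R^d}\Big\{f(y)-\frac{\|y-z\|^2}{2\lambda}\Big\}.$$
The maximizer is unique and satisfies $y=z+\lambda\nabla f(y)$, so it is $2$-Lipschitz in $z$. Hence
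$$\nabla\Phi(z)=\frac{z-x}\lambda+\nabla f(y)=\frac{y-x}\lambda$$
is $(2/\lambda)$-Lipschitz. Moreover, $\|R-\nabla\Phi\|\le L\|x-y\|=\lambda L\|\nabla\Phi\|$. It follows that
$$\|R\|\le\tfrac32\|\nabla\Phi\|,\qquad\langle\nabla\Phi,D_t^{-1}R\rangle\ge\frac{C_l}2\|\nabla\Phi\|^2.\tag{24}$$

Substituting $y=x+u$ gives
$$\Phi(z)=\max_u\Big\{f(x+u)+\frac{\langle u,z-x\rangle}\lambda-\frac{\|u\|^2}{2\lambda}\Big\}.$$
Taking $u=0$ for the lower bound, and using smoothness for the upper bound, we get
$$f(x)\le\Phi(z)\le f(x)+\lambda\|R(z)\|^2.\tag{25}$$

Iteration (2) reads $z_{t+1}=z_t-\alpha_tD_t^{-1}(R(z_t)+\xi_t)$, with $\xi_t=g_t-\nabla f(x_t)$. Given $\mathcal G_{t-1}$, the matrix $D_t$ is fixed, and $\xi_t$ has mean zero and second moment at most $M_g^2$. Put $\mathcal V_t=\mathbb E\Phi(z_t)-f^*\ge0$. Smoothness of $\Phi$, (24) and the bound on $\alpha_0$ give
$$\mathcal V_{t+1}\le\mathcal V_t-\frac{\alpha_tC_l}9\mathbb E\|R(z_t)\|^2+\frac{\alpha_t^2C_u^2M_g^2}\lambda.\tag{26}$$

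Let $H=M_f-f^*+\lambda M_g^2$ and $\kappa_t=\alpha_tC_l/(9\lambda)\le1$. By (25) and (26), we have $\mathcal V_1\le H$ and $\mathcal V_{t+1}\le(1-\kappa_t)\mathcal V_t+\kappa_tH$. Hence $0\le\mathcal V_t\le H$ for all $t$. Divide (26) by $\alpha_t$, sum over $t\le T$, and apply (F2). ∎
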